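# TOTAL COST ANALYSIS OF SUBGRADIENT METHODS WITH BRANCH-AND-BOUND ORACLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the subproblems of a Lagrangian relaxation are solved by branch-and-bound, the usual estimate for the cost of the dual problem is a product: the number of iterations times the cost of the hardest evaluation. We replace it by a sum, whose enumeration term is measured only at the most favorable multipliers. We count the node relaxations solved, and we assume a compact set of multipliers, bounded subgradients, and enumeration trees that do not depend on the multipliers. We first show that the bound of best-first search, averaged over the duration of the search, is a convex function of the multipliers. We then give a randomized subgradient method that solves one node relaxation per iteration. With $m$ subproblems and $N$ iterations, it matches with high probability the averaged bound of a search with $N/\mathrm{polylog}\,N$ branchings at the best multipliers, up to an error $\tilde O(\sqrt{m/N})$. In particular, suppose that at one optimal solution each accuracy $\sigma\ge\varepsilon$ requires at most $T(\varepsilon/\sigma)^q$ branchings, for a fixed $q>1$. Then a valid bound within $2\varepsilon$ of the dual optimum costs $\tilde O(T+m/\varepsilon^2)$ relaxations in expectation, however hard the subproblems are elsewhere. For one subproblem and unrestricted dimension, the method is optimal for every prescribed trade-off between accuracy and enumeration effort, up to logarithmic factors and a constant factor in the accuracy.

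**Key words.** convex programming, nondifferentiable optimization, subgradient methods, inexact oracle, Lagrangian relaxation, branch-and-bound, complexity

**AMS subject classifications.** 90C25, 90C57, 90C60

## 1. Introduction.

We study the cost of solving the Lagrangian dual problem

$$f^*=\min\Big\{\,f(x)=\sum_{i=1}^m p_if_i(x)\;:\;x\in X\,\Big\},\tag{1.1}$$

where $X\subset\mathbb R^n$ is compact and convex, and

$$f_i(x)=\max\{\,c_i(u)+\langle x,h_i(u)\rangle\;:\;u\in U_i\,\}.\tag{1.2}$$

The weights $p_i>0$ sum to one and only serve to put the subproblems on a common scale. Our interest is in *difficult* subproblems, which have to be solved by branch-and-bound. An evaluation of $f$ then consists of $m$ enumerations. Their size depends on the accuracy required, and it may change by orders of magnitude with $x$. The purpose of the computation is a *proven upper bound* on $f^*$, because such a bound allows one to discard a part of the original problem.

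Subgradient methods tolerate inexact evaluations [11]. D'Antonio and Frangioni [6] proved this for methods that deflect the direction and project it on the tangent cone, and showed how to exploit knowledge of the error. In [6, section 5.1] they discuss enumerative oracles and conclude that the oracle need not be more accurate, asymptotically, than the final bound. They point out that little is known about how to choose the accuracy and how to vary it during the iterations. The quantity at stake in their question is the total amount of enumeration, and this is what we analyze.

Later work has refined the exchange between the method and the oracle. Oracles with on-demand accuracy [7] may stop early at points that are shown to be poor. Upper models [20] allow some subproblems to be skipped. Optimal accuracy schedules are known for given methods when the cost of a call is a given function of its accuracy [21]. In these analyses the subproblem solver is a black box, which has two consequences. First, in the worst case of order $\varepsilon^{-2}$ calls must be made at the final accuracy $\varepsilon$, whatever the schedule (Observation 2.1). Second, one pays for the difficulty of the points that the method happens to visit. This can be exponentially larger than the difficulty at the solution (Observation 2.2). Partial enumeration trees have been reused in decomposition and reoptimization [17, 9], but we know of no resulting guarantee of the kind proved here.

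Our approach opens the black box, and it rests on two ideas. The first is to take the search directions from the *relaxations at the open nodes*, instead of from feasible solutions of (1.2). The bound of an interrupted enumeration is in general not convex in $x$. However, the *average* of the bounds produced during $K$ branchings of best-first search is convex. We denote this function by $\phi_K$. It lies above $f$, and it has an exact oracle whose cost is bounded uniformly in $x$.

The second idea is to stop restarting the enumeration when the multipliers change. We keep one list of open nodes for each of logarithmically many tolerances. Each iteration examines a single node, chosen at random with a preference for recent ones. If the bound of this node is too high, the method branches on it and makes one subgradient step.

The main result (Theorem 4.3) is that $O(N)$ node relaxations yield a bound $B$ that is always valid and that, with probability at least $3/4$, satisfies

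$$B\;\le\;\min_{x\in X}\phi_K(x)+O\bigg(D\sqrt{\frac{m\log^3N}{N}}\bigg),\qquad K=\Omega\Big(\frac N{\log^4N}\Big).\tag{1.3}$$

Here $D$ bounds the range of the data, and the enumeration trees are assumed not to depend on $x$; section 2 gives the precise model. Up to logarithms, the first term is the averaged bound of an enumeration that knows the best multipliers and spends the whole budget there. The second is the error of the ordinary subgradient method when the subproblems need no enumeration. We derive three further results.

- Suppose that, at some $x\in X$, $T$ branchings prove a bound $t$ by lowering each root bound by at most $\Gamma$. Then the bound $t+\varepsilon$ is proven with $\tilde O(T\Gamma/\varepsilon+mD^2/\varepsilon^2)$ relaxations in expectation, without knowledge of $x$, $t$, $T$ or $\Gamma$ (Corollary 4.4). The notation $\tilde O$ hides logarithmic factors.
- If the effort at an optimal solution decreases with the tolerance $\sigma$ at least like $\sigma^{-q}$, for a fixed $q>1$, the factor $\Gamma/\varepsilon$ disappears. The enumeration term is then that of *one* evaluation of $f$ (Corollary 4.5).
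- For $m=1$ and unrestricted dimension, the resulting complexity is optimal among randomized algorithms for every effort profile, up to logarithms and a constant factor in $\varepsilon$ (Theorem 4.6).

The closest results concern the maximum of an *explicit list* of $P$ convex functions. Random sampling of violated constraints goes back to Clarkson [5]. Shalev-Shwartz and Wexler [18] combine it with an online learner and obtain bounds in which the cost of the list and that of the learner are added. The complexity $\tilde O(P\varepsilon^{-2/3}+\varepsilon^{-2})$ is obtained in [1], following [4]; see also [10] for a recent sampling method. In our setting the explicit list would consist of all the leaves. The short list of nodes that proves the bound is unknown, and the other nodes may give misleading directions.

Several tools are borrowed. The variational formula for a sum of largest values is that of [14, 15], and integrals of bounds over time are used to compare solvers in [2]. Lemma 4.2 is an online gradient estimate [23], used as in the analysis of the perceptron on nonseparable data [8]. Moving violated constraints to the front of a list is a heuristic of Welzl [22], and bounds in terms of recency are classical for self-adjusting data structures [19].

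## 2. Preliminary results.

Each subproblem $i$ comes with a finite tree, with root $r_i$, in which every node has at most two children. We write $i(v)$ for the index of the tree containing the node $v$. Each node has a convex *bound function* $\beta_v:X\to\mathbb R$; we also allow $\beta_v\equiv-\infty$. We assume

$$\beta_w\le\beta_v\ \text{ if } w \text{ is a child of } v,\qquad f_i=\max\{\beta_v: v\text{ is a leaf of tree } i\}.\tag{2.1}$$

In the application, $\beta_v$ is obtained from (1.2) by replacing $U_i$ with the relaxation used at $v$. Thus the branching rule and the relaxations are arbitrary, but they do not depend on $x$.

The unit of cost is the *node call*. Given $v$ and $x\in X$, it returns the children of $v$, the value $\beta_v(x)$ and, if this value is finite, a vector $g$ with

$$\beta_v(z)\ge\beta_v(x)+\langle g,z-x\rangle\quad\text{for all } z\in X,\qquad \|g\|\le L.\tag{2.2}$$

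We assume that a point $x_1\in X$, numbers $b_i$, and positive constants $L,R,D$ are known such that, for all $x\in X$ and all $i$,

$$\|x-x_1\|\le R,\qquad b_i\le f_i(x)\le\beta_{r_i}(x)\le b_i+D,\qquad LR\le D.\tag{2.3}$$

For instance, if at $x_1$ each root bound is within $\gamma$ of the value of a known feasible solution, then $D=2LR+\gamma$ will do.

A pair $(x,y)\in X\times\mathbb R^m$ is *admissible* if $y_i\ge f_i(x)$ for all $i$; in this case $f^*\le\langle p,y\rangle$. To prove the inequalities $f_i(x)\le y_i$, branch-and-bound must branch on every node with $\beta_v(x)>y_{i(v)}$, and this is enough. We define the *size* and the *area* of the pair as

$$T(x,y)=\#\{v:\beta_v(x)>y_{i(v)}\},\qquad A(x,y)=\sum_v\big(\beta_v(x)-y_{i(v)}\big)_+ .\tag{2.4}$$

Leaves contribute to neither quantity. The *effort profile* at $x$ is

$$\tau(x,\sigma)=\#\{v:\beta_v(x)>f_{i(v)}(x)+\sigma\},$$

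the number of branchings needed to bring each upper bound within $\sigma$ of the true value. With $\Gamma=\max_i(\beta_{r_i}(x)-y_i)_+$ and $0<\varepsilon\le D$, the definitions give

$$A(x,y)\le\Gamma\,T(x,y),\qquad A\big(x,(f_i(x)+\varepsilon)_i\big)=\int_\varepsilon^D\tau(x,\sigma)\,d\sigma.\tag{2.5}$$

We first explain why tuning the accuracy of a black box is not enough. Such a box receives $x_k$ and a tolerance $\sigma_k\ge0$. It returns numbers $f^-\le f(x_k)\le f^+$ with $f^+-f^-\le\sigma_k$, and an affine minorant of $f$ whose value at $x_k$ is $f^-$. The following is the classical resisting oracle argument [12], with tolerances added.

*Observation 2.1.* Suppose that a deterministic method makes $S$ calls, with tolerances of its choice. Suppose also that its error is less than $\varepsilon$ for every $L$-Lipschitz convex function on a ball of radius $R$ in $\mathbb R^{2S+2}$, and every such box. Then, on some instance, it requests $\sigma_k<\varepsilon$ more than $L^2R^2/\varepsilon^2-1$ times.

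*Proof.* Center the ball at the origin, let $x_{S+1}$ be the output, and put $\sigma_{S+1}=0$. Once $x_k$ is known, choose a unit vector $w_k$ orthogonal to $x_1,\dots,x_k,w_1,\dots,w_{k-1}$. Let

$$f(x)=\max_{k\le S+1}\big(L\langle w_k,x\rangle-\sigma_k\big).$$

Answer call $k$ with the largest of the first $k$ pieces at $x_k$, whose value is $f^-\ge-\sigma_k$, and with $f^+=\max\{f^-,0\}=f(x_k)$. Then $f(x_{S+1})\ge0$. On the other hand, $f\le-\varepsilon$ at the point $-(\varepsilon/L)\sum_{k:\sigma_k<\varepsilon}w_k$. This point must lie outside the ball, so the sum has more than $L^2R^2/\varepsilon^2$ terms. ∎

The directions used in [6] are built, by combinations and projections, from subgradients given by feasible solutions. In our model these are the subgradients of the leaves.

*Observation 2.2.* For every $H\ge2$ there is a random instance with $n=m=1$ and $D=2$ for which three node calls at the minimizer prove the bound $f^*$, while every method with such directions needs at least $2^{H-1}$ node calls in expectation to reach an error less than one.

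*Proof.* Let $X=[0,1]$ and $x_1=0$, and take the complete binary tree of depth $H$. The root has bound $1+x$. All other nonleaf nodes, and one leaf chosen uniformly at random, have bound $1-x$. The other leaves have bound and subgradient zero. Thus $f(x)=1-x$, and at $x=1$ both children of the root have bound zero. The method stays at $x_1$ until it finds the special leaf, about whose position the nonleaf nodes give no information. ∎

### 2.1. Technical lemmas.

Best-first search at $x$ in tree $i$ starts with the root as the only open node. At each step $0,1,2,\dots$ it selects an open node with the largest bound. If this node is not a leaf, it is replaced by its children. If it is a leaf, it is selected at all later steps too.

For real $s\ge0$, let $v_i(s)$ be the node selected at step $\lfloor s\rfloor$, let $g_i(s)$ be its subgradient, and put $a_i(s)=\beta_{v_i(s)}(x)$. By (2.1), $a_i$ is nonincreasing and is eventually equal to $f_i(x)$. For $K>0$ we define the *averaged bound* and the associated direction by

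$$\phi_K(x)=\frac1K\sum_{i=1}^m\int_0^{p_iK}a_i(s)\,ds,\qquad d_K(x)=\frac1K\sum_{i=1}^m\int_0^{p_iK}g_i(s)\,ds.\tag{2.6}$$

Clearly $\phi_K\ge f$. Fewer than $p_iK$ branchings are needed in tree $i$, so both quantities are computed with at most $m+2K$ node calls.

**LEMMA 2.3.** *For every $x\in X$,*

$$\phi_K(x)=\min\big\{\langle p,y\rangle+A(x,y)/K\;:\;(x,y)\text{ admissible}\big\},\tag{2.7}$$

*and the minimum is attained in the box $Y=\prod_i[b_i,b_i+D]$.*

*Proof.* A node of tree $i$ with $\beta_v(x)>f_i(x)$ is not a leaf, and its ancestors have bounds at least as large. It is therefore selected exactly once, before $a_i$ reaches $f_i(x)$. Hence, for $y_i\ge f_i(x)$, tree $i$ contributes $\int_0^\infty(a_i(s)-y_i)_+ds$ to $A(x,y)$. Now

$$p_iKy_i+\int_0^\infty(a_i(s)-y_i)_+\,ds\;\ge\;\int_0^{p_iK}a_i(s)\,ds.$$

Equality holds for $y_i=a_i(p_iK)$, which lies in $[f_i(x),\beta_{r_i}(x)]$. Sum over $i$ and divide by $K$. ∎

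**LEMMA 2.4.** *The function $\phi_K$ is convex on $X$, and $d_K(x)$ is a subgradient of it at $x$, of norm at most $L$.*

*Proof.* Let $v_i(s)$ be the nodes selected at $x$, and let $(z,y)$ be admissible. A nonleaf node is selected for at most one unit of time, and a leaf has $\beta_v(z)\le y_{i(v)}$. Using these facts and then (2.2),

$$\langle p,y\rangle+\frac{A(z,y)}K\;\ge\;\frac1K\sum_i\int_0^{p_iK}\beta_{v_i(s)}(z)\,ds\;\ge\;\phi_K(x)+\langle d_K(x),z-x\rangle.$$

Minimizing over $y$ gives the subgradient inequality for all $x,z\in X$, and hence convexity. Finally, $d_K(x)$ is a convex combination of vectors of norm at most $L$. ∎

## 3. Effort-restricted approaches.

The simplest use of these lemmas is to fix the effort $K$ of the oracle, in place of its accuracy, and to minimize $\phi_K$. With $P_X$ denoting the projection on $X$, consider

$$x_{k+1}=P_X\Big(x_k-\frac{R}{L\sqrt S}\,d_K(x_k)\Big),\qquad k=1,\dots,S.\tag{3.1}$$

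**THEOREM 3.1.** *Under (2.1)–(2.3), the iteration (3.1) makes at most $S(m+2K)$ node calls. For every admissible pair $(x,y)$, the value $B=\min_{k\le S}\phi_K(x_k)$ satisfies*

$$f^*\le B\le\langle p,y\rangle+\frac{A(x,y)}K+\frac{LR}{\sqrt S}.$$

*Proof.* Let $\nu=R/(L\sqrt S)$. By Lemma 2.4 and the nonexpansivity of the projection,

$$\|x_{k+1}-x\|^2\le\|x_k-x\|^2-2\nu\big(\phi_K(x_k)-\phi_K(x)\big)+\nu^2L^2.$$

Summation gives $B\le\phi_K(x)+LR/\sqrt S$. Now apply (2.7). ∎

The oracle for $\phi_K$ is exact, so other methods for convex minimization on $X$ can replace (3.1). Within one tree, the direction is a running average of node subgradients. This is the deflection formula [6, (1.4)], applied along the enumeration instead of along the iterates.

Theorem 3.1 removes the dependence on difficult multipliers, and it does so deterministically. Its cost is still a product, however: about $L^2R^2/\varepsilon^2$ searches, each with about $A(x,y)/\varepsilon$ branchings.

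## 4. Interleaved approaches.

We now turn the product into a sum. We first treat a fixed number of iterations, then remove the need to know the effort, and finally prove a lower bound.

### 4.1. Fixed budget.

Choose integers $N,J\ge1$ and $\delta\in(0,1)$, and put

$$\sigma_j=2^{-j}D,\qquad \zeta=1+\ln\frac{Jm+2N}{\delta},\qquad \Lambda=J\zeta\big(1+\ln(m+N)\big),\qquad \nu=\frac{\sigma_J}2,\qquad \eta=\frac1{4\Lambda}.\tag{4.1}$$

The method maintains multipliers $x_k\in X$ and *target levels* $y_k\in Y$, one for each subproblem, with $y_1$ the center of $Y$. It also maintains $J$ ordered lists of nodes, list $j$ being associated with the tolerance $\sigma_j$. Initially each list consists of the $m$ roots. Iteration $k=1,\dots,N$ is as follows.

1. Draw $j$ uniformly from $\{1,\dots,J\}$. Draw a position $r$ in list $j$ with probability proportional to $1/r$, and let $v_k$ be the node in that position. Call $v_k$ at $x_k$, obtaining $g_k$, and put $\ell_k=\beta_{v_k}(x_k)-y_{k,i(v_k)}$.
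2. If $\ell_k>\sigma_j$, the iteration is a *hit* in list $j$, and we set $\chi_k=1$. In this case delete $v_k$ from list $j$ and insert its children at the front of that list; if $v_k$ is a leaf, insert $v_k$ itself at the front. Otherwise set $\chi_k=0$.
3. With $e_i$ the $i$th unit vector of $\mathbb R^m$, set

$$x_{k+1}=P_X\Big(x_k-\chi_k\frac{\nu}{L^2}\,g_k\Big),\qquad y_{k+1}=P_Y\Big(y_k+\nu\big(\chi_ke_{i(v_k)}-\eta p\big)\Big).\tag{4.2}$$

Thus the levels drift slowly downward, and a hit pushes up the level of its subproblem.

Call a node *branched* if it is not a leaf and has been hit in some list. All ancestors of a branched node are branched. At the end, let $F_i$ consist of the unbranched nodes of tree $i$ that are the root or a child of a branched node. The output is

$$\bar x=\frac1N\sum_{k=1}^Nx_k,\qquad B=\sum_{i=1}^mp_i\max_{u\in F_i}\beta_u(\bar x).\tag{4.3}$$

At most $N$ nodes are branched, so the sets $F_i$ have at most $m+N$ elements in all. Every leaf of tree $i$ belongs to $F_i$ or descends from one of its nodes. Hence $B\ge f(\bar x)$ for every outcome of the random choices.

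For the analysis, let $M_j$ be the number of hits in list $j$, and put

$$\bar y=\frac1N\sum_{k=1}^Ny_k,\qquad V=\sum_{k:\,\chi_k=1}\ell_k\;\ge\;\sum_{j=1}^J\sigma_jM_j.\tag{4.4}$$

The method sees only one node at each point $x_k$, while $B$ depends on all the nodes of the sets $F_i$. The next lemma controls the nodes that it does not see. The estimate is independent of the depth of the trees.

**LEMMA 4.1.** *With probability at least $1-\delta$, every $j$ and every $u\in F_1\cup\dots\cup F_m$ satisfy*

$$\#\big\{k\le N:\beta_u(x_k)-y_{k,i(u)}>\sigma_j\big\}\;\le\;\Lambda\,(m+2M_j).\tag{4.5}$$

*Proof.* An *entry* is an occurrence of a node in a list, from its insertion until its deletion. A reinserted leaf is a new entry. There are at most $Jm+2N$ entries, which we number in order of creation. An entry of list $j$ holding the node $v$ is *violated* at iteration $k$ if it is present at the start of that iteration and $\beta_v(x_k)-y_{k,i(v)}>\sigma_j$.

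Fix an entry number. Let $q_k$ be the probability, given the past, that this entry is hit at iteration $k$. It is zero unless the entry is violated. Since no list is longer than $m+N$, a violated entry in position $r$ has

$$q_k\ge\frac1{J(1+\ln(m+N))\,r}=\frac{\zeta}{\Lambda r}.\tag{4.6}$$

Let $Z_k=\exp(q_1+\dots+q_k)$ if the entry has not been hit in the first $k$ iterations, and $Z_k=0$ otherwise. Because $e^q(1-q)\le1$, this is a nonnegative supermartingale with $Z_0=1$.

Suppose that the partial sums of $q$ first exceed $\zeta$ at iteration $k$. Then $0<q_k\le1$, so the entry was not hit earlier and $Z_{k-1}>e^{\zeta-1}$. By the maximal inequality for nonnegative supermartingales, this has probability at most $e^{1-\zeta}=\delta/(Jm+2N)$. Therefore, with probability at least $1-\delta$, all entries have $\sum_{k\le N}q_k\le\zeta$. On this event, (4.6) shows that an entry whose position never exceeds $\rho$ is violated at no more than $\Lambda\rho$ iterations.

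Now fix $j$ and $u$. Since $u$ is never branched, list $j$ always contains exactly one node of the path from the root to $u$. Let $E_0,\dots,E_s$ be the successive entries holding these nodes. The hit that deletes $E_{l-1}$ creates $E_l$.

Let $n_l$ count the hits in list $j$ during the life of $E_l$, including the one that creates it, if any, and excluding the one that deletes it. Then $n_0+\dots+n_s=M_j$. Each hit inserts at most two entries at the front. Hence the position of $E_0$ never exceeds $m+2n_0$, and that of $E_l$, for $l\ge1$, never exceeds $2n_l$. These bounds add up to $m+2M_j$.

By (2.1), at each iteration counted in (4.5) the current entry $E_l$ is violated. The result follows. ∎

The second lemma bounds the hits, and it holds for every outcome. A step made at a node with $\beta_v(x)>y_{i(v)}$ may lead away from the pair $(x,y)$. Such a node is then replaced by its children, so it can mislead the method only once per list.

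**LEMMA 4.2.** *For every admissible pair $(x,y)$ with $y\in Y$,*

$$\langle p,\bar y\rangle+\frac{2\Lambda V}N\;\le\;\langle p,y\rangle+\frac{4\Lambda J}N\,A(x,y)+\sigma_J+\frac{5\Lambda mD^2}{N\sigma_J}.\tag{4.7}$$

*Proof.* Let $\Delta_k=L^2\|x_k-x\|^2+\|y_k-y\|^2$. By (2.3),

$$\Delta_1\le D^2+mD^2/4\le5mD^2/4.$$

Put $\theta_k=0$ if iteration $k$ is not a hit. At a hit, with $i=i(v_k)$, put

$$\theta_k=\langle g_k,x_k-x\rangle-(y_{k,i}-y_i)\;\ge\;\ell_k-\big(\beta_{v_k}(x)-y_i\big),$$

where the inequality is (2.2). A nonleaf node is hit at most once in each list, and a leaf has $\beta_v(x)\le y_{i(v)}$. Therefore

$$\sum_{k=1}^N\theta_k\ge V-JA(x,y).\tag{4.8}$$

Since $p\ge0$ and $\|p\|\le1$, we have $\|\chi_ke_i-\eta p\|^2\le\chi_k+\eta^2$. The nonexpansivity of the projections in (4.2) then gives

$$\Delta_{k+1}\le\Delta_k-2\nu\big(\theta_k+\eta\langle p,y_k-y\rangle\big)+\nu^2(2\chi_k+\eta^2).$$

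Sum over $k$, divide by $2\nu=\sigma_J$, and use (4.8):

$$V-JA(x,y)+\eta N\langle p,\bar y-y\rangle\;\le\;\frac{\Delta_1}{\sigma_J}+\frac{\sigma_J}2\sum_{k=1}^N\chi_k+\frac{\sigma_J\eta^2N}4.$$

Every hit has $\ell_k>\sigma_J$, so the middle term on the right is at most $V/2$. Move it to the left and multiply by $1/(\eta N)=4\Lambda/N$. As $\eta\le1$, this gives (4.7). ∎

**THEOREM 4.3.** *Under (2.1)–(2.3), the interleaved method makes at most $2N+m$ node calls, and its output always satisfies $f^*\le f(\bar x)\le B$. With probability at least $1-\delta$,*

$$B\;\le\;\min_{x\in X}\phi_K(x)+2\sigma_J+\frac{6\Lambda mD^2}{N\sigma_J},\qquad\text{where } K=\frac N{4\Lambda J}.\tag{4.9}$$

*Proof.* Only (4.9) remains to be proven. Every number $\ell\le D$ satisfies

$$\ell\le\sigma_J+\sum_{j=1}^J\sigma_j\,\mathbf 1[\ell>\sigma_j].\tag{4.10}$$

This is clear if $\ell\le\sigma_J$. If $\sigma_j<\ell\le2\sigma_j$ for some $j$, the right-hand side equals $2\sigma_j$.

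Assume the event of Lemma 4.1, and let $u\in F_i$. By (2.1), (2.3) and $y_k\in Y$, we have $\beta_u(x_k)-y_{k,i}\le D$ for all $k$. Apply (4.10) to these numbers and average over $k$. Convexity of $\beta_u$, (4.5) and (4.4) yield

$$\beta_u(\bar x)-\bar y_i\;\le\;\sigma_J+\frac\Lambda N\sum_{j=1}^J\sigma_j(m+2M_j)\;\le\;\sigma_J+\frac{\Lambda mD}N+\frac{2\Lambda V}N.$$

Maximizing over $u\in F_i$ and summing with the weights $p_i$,

$$B\le\langle p,\bar y\rangle+\frac{2\Lambda V}N+\sigma_J+\frac{\Lambda mD}N.$$

By Lemma 4.2 and $\sigma_J\le D$, every admissible pair with $y\in Y$ therefore satisfies

$$B\le\langle p,y\rangle+\frac{A(x,y)}K+2\sigma_J+\frac{6\Lambda mD^2}{N\sigma_J}.$$

Lemma 2.3 now gives (4.9). ∎

Some comments follow.

1. For $N\ge3$ with $N\ge4m\ln^3N$, take $\delta=1/4$ and $J=\lfloor\frac12\log_2(N/(m\ln^3N))\rfloor$. Then $\Lambda=O(\log^3N)$, and (4.9) becomes (1.3).
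2. The separate lists serve a purpose. With the finest list alone, every iteration counted in (4.5) would have to be charged an error $D$. A list with a large tolerance stays short, so it detects large violations quickly. Its hits are charged only $\sigma_j$, which is what Lemma 4.2 can pay for.
3. Conditional subgradients may be used, as in [6]. Replacing $-g_k$ by its projection on the tangent cone of $X$ at $x_k$ preserves both conditions in (2.2).
4. The branching at a node may be decided when the node is first hit, using the current multipliers, provided that all lists then use the same decision. Indeed, the event in Lemma 4.1 concerns only list entries, and Lemma 4.2 holds for all pairs at once. In this case $\phi_K$ in (4.9) refers to the resulting trees, completed in any way. It does not refer to trees designed for the best multipliers.

### 4.2. Unknown effort.

Given $\varepsilon\in(0,D]$, put $J=\lceil\log_2(8D/\varepsilon)\rceil$ and $\delta=1/4$. The *doubling scheme* runs the method independently with $N=m,2m,4m,\dots$ and keeps the best bound found. All its bounds are valid, so it can be stopped at any time.

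**COROLLARY 4.4.** *Under (2.1)–(2.3), let $(x,y)$ be any admissible pair, and put*

$$C=2+\frac{A(x,y)}\varepsilon+\frac{mD^2}{\varepsilon^2}.$$

*There is an $N_0=O(C\log^4C)$ such that each run with $N\ge N_0$ gives $B\le\langle p,y\rangle+\varepsilon$ with probability at least $3/4$. The doubling scheme reaches this bound after an expected $O(C\log^4C)$ node calls. The implied constants are absolute.*

*Proof.* We have $\varepsilon/16<\sigma_J\le\varepsilon/8$. By (4.9) and (2.7), with probability at least $3/4$,

$$B-\langle p,y\rangle\le\frac{4\Lambda JA(x,y)}N+\frac\varepsilon4+\frac{96\Lambda mD^2}{N\varepsilon}.$$

The right-hand side is at most $\varepsilon$ if $N\ge128\,\Lambda JC$. Now $m\le C$ and $J=O(\log C)$, so $\Lambda J=O(\log^2C\,\log^2N)$ for $N\ge C$. This proves the first statement.

Take $N_0\ge m$. The runs up to the first one with $N\ge N_0$ make $O(N_0)$ calls. The $l$th run after that makes $O(2^lN_0)$ calls, and it is needed with probability at most $4^{-l}$. Summation proves the second statement. ∎

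By (2.5), the area in $C$ may be replaced by $\Gamma\,T(x,y)$. This is pessimistic when most branchings are spent on the last part of the gap, as in the following case.

**COROLLARY 4.5.** *Under (2.1)–(2.3), suppose that for some minimizer $x^*$ of $f$, some $T$, and some $q>1$,*

$$\tau(x^*,\sigma)\le T(\varepsilon/\sigma)^q\qquad\text{for all }\sigma\ge\varepsilon.$$

*Then the doubling scheme finds $\bar x$ and $B$ with $f(\bar x)\le B\le f^*+2\varepsilon$ after an expected number of node calls*

$$\tilde O\Big(\frac T{q-1}+\frac{mD^2}{\varepsilon^2}\Big).$$

*Proof.* Take $y_i=f_i(x^*)+\varepsilon$. By (2.5), $A(x^*,y)\le T\varepsilon/(q-1)$. Apply Corollary 4.4. ∎

### 4.3. Optimality.

One might hope to replace $A(x,y)/\varepsilon$ by $T(x,y)$ in all cases. This is impossible, because the area is the quantity that governs the complexity.

Fix $D$ and a nonincreasing function $\bar\tau:(0,D]\to[0,\infty)$. Let $\mathcal P(\bar\tau)$ be the class of instances of (2.1)–(2.3), with $m=1$ and any dimension, that have a minimizer $x^*$ with $\tau(x^*,\cdot)\le\bar\tau$. Put

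$$C_\varepsilon=\frac1\varepsilon\int_\varepsilon^D\bar\tau(\sigma)\,d\sigma+\frac{D^2}{\varepsilon^2}.$$

**THEOREM 4.6.** *Let $0<\varepsilon\le D/2$.*

(i) *On every instance of $\mathcal P(\bar\tau)$, the interleaved method with $O(C_\varepsilon\log^4C_\varepsilon)$ node calls gives $f(\bar x)\le B\le f^*+2\varepsilon$ with probability at least $3/4$.*

(ii) *Suppose that a randomized algorithm makes at most $M$ node calls and, on every instance of $\mathcal P(\bar\tau)$, returns with probability at least $1/2$ a point of $X$ with error less than $\varepsilon/4$. Then*

$$M\ge\frac{C_\varepsilon}{2+32\ln(D/\varepsilon)}.$$

*This holds even if the algorithm knows the shape of the tree and may call any node.*

*Proof.* Point (i) follows from Corollary 4.4 and (2.5). For point (ii) we prove that

$$M\ge\frac{D^2}{2\varepsilon^2},\qquad\text{and}\qquad M\ge\frac{\Gamma\,\bar\tau(\Gamma)}{32\,\varepsilon}\quad\text{for all }\Gamma\in[\varepsilon,D].\tag{4.11}$$

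The second inequality gives $\int_\varepsilon^D\bar\tau\le32\,\varepsilon M\ln(D/\varepsilon)$, so (4.11) implies the result. Both arguments use a random instance, and we may condition on the random choices of the algorithm.

*First inequality.* This is the classical bound [12]; we recall the sign-guessing proof (cf. [3]). The tree has a single node, so $\tau\equiv0$. Let $X$ be the unit ball in dimension $n=\lfloor4D^2/\varepsilon^2\rfloor$, and let

$$f(x)=\frac D2\max_j\xi_jx^{(j)},$$

where the $\xi_j$ are independent uniform signs and the $x^{(j)}$ are the coordinates of $x$. Then (2.3) holds with $x_1=0$, $R=1$, $L=D/2$ and $b_1=-D/2$. Since $f^*=-D/(2\sqrt n)\le-\varepsilon/4$, a successful output has $f<0$.

To answer a call, scan the coordinates by decreasing $|x^{(j)}|$ and reveal their signs until $\xi_jx^{(j)}\ge0$. This piece attains the maximum. If there is no such piece, all signs are revealed. Each new sign stops the scan with probability at least $1/2$, so a call reveals at most two new signs in expectation.

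Treat the output as one more call. Success then implies that all $n$ signs are revealed, whence $2(M+1)\ge n/2$. Thus $M\ge D^2/\varepsilon^2-5/4\ge D^2/(2\varepsilon^2)$.

*Second inequality.* Put $T=\bar\tau(\Gamma)$, and let $n$ be the largest power of two not exceeding $4\Gamma/\varepsilon$. Then $n\ge4$ and $n>2\Gamma/\varepsilon$. If $T<2\log_2n$, then $T<n\le4D/\varepsilon$, and the claim follows from the first inequality. Otherwise let $s$ be the largest power of two not exceeding $T/2$, so that $s\ge2$ and $s>T/4$.

Let $X$ be the unit simplex of $\mathbb R^n$, with $x_1$ its center. Take the complete binary tree with $ns$ leaves. The subtrees rooted at depth $\log_2n$ divide the leaves into $n$ groups of $s$ elements. For a nonleaf node put

$$\beta_v(x)=\Gamma\max\{x^{(j)}:\text{some leaf of group } j \text{ descends from } v\}.$$

Mark one leaf in each group, uniformly and independently. A marked leaf of group $j$ has bound $\Gamma x^{(j)}$, and an unmarked leaf has bound zero. Call this the *null instance*. The actual instance is obtained by drawing $j^*$ uniformly and erasing the mark in group $j^*$. It satisfies (2.1)–(2.3) with $L=\Gamma$, $R=1$ and $b_1=0$, and

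$$f(x)=\Gamma\max_{j\ne j^*}x^{(j)}.$$

The minimum is zero and is attained at the vertex $j^*$ of the simplex. At that vertex exactly $\log_2n+s-1\le T$ nodes have a positive bound, which equals $\Gamma$. Since $\bar\tau$ is nonincreasing, the instance belongs to $\mathcal P(\bar\tau)$.

A point with $f(x)<\varepsilon/4\le\Gamma/n$ has $x^{(j)}<1/n$ for all $j\ne j^*$. A successful output therefore has $j^*$ as its unique largest coordinate.

Run the algorithm on the null instance for at most $M$ calls. If fewer than $s/2$ leaves of a group have been examined, a call to that group discovers its mark with probability at most $2/s$. At most $2M/s$ groups have $s/2$ or more leaves examined. Hence the expected number of marks discovered is at most $4M/s$.

The run on the actual instance is the same unless the null run discovers the mark of group $j^*$. If it is the same, its output is successful for at most one value of $j^*$. As $j^*$ is independent of the null run,

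$$\frac12\le\frac{4M/s+1}n.$$

Since $n\ge4$, we obtain $M\ge ns/16>\Gamma T/(32\varepsilon)$. ∎

## 5. Conclusions and directions for future work.

### 5.1. Impact on Lagrangian optimization.

In the setting of [6, section 5.1], a value $t^*$ is given, and a node of an outer enumeration can be discarded once $f^*\le t^*$ is proven. Consider any procedure that proves the slightly stronger bound $t^*-\varepsilon$ by evaluating $f$ with the given trees. However it chooses multipliers and accuracies, its decisive evaluation exhibits an admissible pair $(x,y)$ and costs at least $T(x,y)$ branchings. By Corollary 4.4, the doubling scheme discards the node after an expected

$$\tilde O\Big(\frac\Gamma\varepsilon\,T(x,y)+\frac{mD^2}{\varepsilon^2}\Big)$$

node calls. This comparison holds instance by instance, even against a procedure that is given its multipliers for free. Those multipliers need not be optimal: if the optimal ones make the subproblems very hard, a slightly worse but easier point can serve in the estimate.

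The analysis also gives an answer, within this model, to the question of how the accuracy should evolve. It need not evolve. All the dyadic tolerances between $D/2$ and about $\varepsilon/8$ are used throughout, with equal frequency. Each has its own enumeration, which continues across changes of the multipliers.

The hypothesis of Corollary 4.5 holds, for example, in spatial branch-and-bound of the Piyavskii type [13]. Let $m=1$ and $U_1=[0,1]^q$, with $q\ge2$ fixed, and let the objective of (1.2) be 1-Lipschitz in $u$ for the $\ell_1$ norm. Bisect each box along a longest side until its $\ell_1$ radius is at most $\varepsilon$. Take as its bound the value at the center plus the radius. These bounds are nested, and the leaves overestimate the Lagrangian function by at most $\varepsilon$. Only boxes of radius greater than $\sigma$ are counted in $\tau(x,\sigma)$, so $\tau(x,\sigma)=O(\sigma^{-q})$. For fixed $D$, accuracy $3\varepsilon$ thus costs $\tilde O(\varepsilon^{-q})$ node calls in expectation. Solving each subproblem afresh gives the estimate $O(\varepsilon^{-q-2})$.

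### 5.2. Conclusions.

For enumeration trees satisfying (2.1)–(2.3), we have obtained:

- a convex upper approximation of the Lagrangian function, computed exactly by a search of prescribed length;
- a randomized subgradient method whose total cost is, up to logarithms, the sum of an enumeration term at the best multipliers and the usual subgradient term;
- for one subproblem, a lower bound that matches this cost for every effort profile, up to logarithms and a constant factor in the accuracy.

The results have limits. The method proves upper bounds; it does not produce feasible solutions of the subproblems, nor a certificate that its bound is nearly optimal. It is compared with enumerations that use the same trees, and not with branching rules or cutting planes tailored to each $x$. All node calls are given the same cost, which ignores the savings from reoptimizing a child right after its parent. The lists require memory proportional to $Jm+N$, and no computational tests have been made.

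We do not know whether the factor $m$ in the subgradient term is necessary, how many of the logarithms can be removed, or whether a deterministic method can attain the same cost. It would also be useful to know whether the fixed steps in (4.2) can be replaced by the deflected, target-based steps of [6] without losing the guarantee.
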